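# Breaking the Curse of Horizon Without the Markov Assumption: Minimax Off-Policy Evaluation under Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallus and Uehara showed that off-policy evaluation (OPE) escapes the curse of horizon in time-invariant Markov decision processes, and that it does not in general non-Markov ones. Recorded states are rarely exactly Markov. We study time-invariant processes in which the influence of the past on the next transition fades at a geometric rate $\lambda$, and we determine the minimax mean squared error up to logarithmic factors. With $n$ transitions and effective horizon $H$, after a polynomial burn-in, it is $H/n^{\theta}$. The exponent $\theta$ is explicit and stays bounded away from zero as the horizon grows. It does not depend on the mixing time of the target policy or on the size or dimension of the state space. The result covers every history-dependent target policy and needs only one trajectory. Our estimator splits the return into temporal differences and recenters each one repeatedly on spliced pieces of the log. Each recentering shrinks the bias by a factor close to $\lambda$. An adaptive version does not need to know $\lambda$ and is nearly root-$n$ consistent when the process happens to be Markov. Exponential fading is also necessary: under any slower memory bound, the sample complexity is superpolynomial in the horizon.

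## 1. Introduction

Off-policy evaluation estimates the value of a target policy from data logged under a behavior policy. Over long horizons the two policies produce very different trajectories, and importance sampling has exponentially large variance (Liu et al. 2018).

Kallus and Uehara (2022) asked which structure removes this curse. In a non-Markov decision process (NMDP), their efficiency bound can be infinite unless the two policies are close. In a time-invariant Markov decision process (MDP), double reinforcement learning (DRL) attains the parametric rate from one trajectory.

Most applications lie between these models. A patient's recorded state omits mood and habituation, so older history still helps to predict what comes next. An estimator that assumes the Markov property is then inconsistent in general. Yet the omitted information often becomes stale quickly, even when the recorded state changes slowly and actions have lasting effects.

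We show that this is enough to break the curse, and we find its price. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. Suppose that each action is logged with probability at least $1/C$ and that memory fades like $\lambda^j$. The minimax mean squared error (MSE) is then $H/n^\theta$ up to logarithmic factors, where

$$
\theta=\min\left\{1,\ \frac{\log(1/(\gamma\lambda)^2)}{\log(C/\lambda^2)}\right\}\ \ge\ \theta_1=\frac{\log(1/\lambda^2)}{\log(C/\lambda^2)}. \tag{1}
$$

For example, two equally likely actions and $\lambda=1/2$ give $\theta\ge2/3$ at every horizon and in every dimension.

| Model | Memory | MSE scaling | Setting |
|---|---|---|---|
| NMDP | Arbitrary | $1/N$ | Near-on-policy |
| MDP | None | $1/(NT)$ | State overlap, mixing, nuisance rates |
| Fading memory | $\lambda^j$ at lag $j$ | $H/(NT)^{\theta}$, up to logarithms | State and action overlap, mixing |

*Table 1. Error from $N$ trajectories of length $T$. The first two rows are from Kallus and Uehara (2022) and suppress the horizon. The third is Theorems 1 and 3.*

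The two obvious remedies do not give this rate. Weighting only the last $k$ actions misses effects that last longer than $k$ steps. Adding the last $k$ transitions to the state creates a number of states exponential in $k$. At the required $k\asymp\log n$, this number far exceeds $n$ when the state space is large. Our estimator uses a coarse state to carry long-run effects and $k$-step importance weights to cancel the errors of that state.

### 1.1. Organization

Sections 1.2 and 1.3 define the model and the risk, and Section 1.4 reviews earlier work. Section 2 gives the lower bound. Section 3 constructs the estimator and analyzes it for independent segments and then for dependent trajectories. Section 4 treats unknown memory, and Section 5 concludes. Proofs are in the appendix.

### 1.2. Problem Setup and Notation

The action space $\mathcal A$ is finite. A *transition* is $y=(a,o)$, where the observation $o=(r,s)$ consists of a reward and a new state and lies in a Borel subset of $[0,1]^d$. A *history* is a sequence $h=(\dots,y_{-1},y_0)$, and its *current state* is the state in $y_0$. We write $hu$ for $h$ followed by a finite sequence of transitions $u$.

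An environment is a conditional density $g(o\mid h,a)$ with respect to a fixed base measure. It may depend on the whole history, but not on time.

The behavior policy $\pi_b(a\mid s)$ is known. The data are $N\ge1$ independent stretches of $T$ transitions from a stationary process generated by $g$ and $\pi_b$. We put $n=NT$ and write $p_b$ for the stationary law of the history.

The target policy $\pi_e$ takes over at a history $X_0\sim p_b$ and generates $X_t=X_0y_1\cdots y_t$. It is known. It may depend in any way on time, on the initial state and on all later transitions. Its value is

$$
\rho=(1-\gamma)\,\mathrm E\sum_{t\ge1}\gamma^{t-1}r_t,\qquad \gamma\in[1/2,1).
$$

The symbols $\mathrm P$, $\mathrm E$ and $\mathrm E_i=\mathrm E[\,\cdot\mid X_i]$ refer to this target trajectory, which is independent of the data. They hold the data fixed. The norm $\|\cdot\|$ is the $L^2$ norm over the target trajectory and the data jointly.

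Let $\operatorname{dist}(y,y')=\max\{1[a\ne a'],\ |o-o'|_\infty\}$.

**Definition 1 (Fading-memory model $\mathcal M_\lambda$).** Fix $\lambda\in(0,1)$, $\alpha\in(0,1]$, $d\ge2$, $B\ge4$ and $C\ge2$. The model consists of the processes satisfying the following conditions.

**(a) Fading memory.** If the current states of $h$ and $h'$ are within $1/B$ in the maximum norm, then for all $a,o$,

$$
g(o\mid h,a)\le\exp\Big(B\sum_{j\ge0}\lambda^j\operatorname{dist}(y_{-j},y'_{-j})^\alpha\Big)\,g(o\mid h',a).
$$

**(b) Overlap.** We have $\pi_b\ge1/C$. For every $t$, the law of $s_t$ under the target is at most $B$ times the stationary state law.

**(c) Mixing of the log.** The $\beta$-mixing coefficients of the behavior process satisfy $\beta(j)\le Be^{-j/B}$.

Here $\beta(j)$ is the total variation distance between the joint law of $(y_t)_{t\le0}$ and $(y_t)_{t\ge j}$ and the product of their laws. No mixing is assumed under the target.

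**Example 1.** Condition (a) holds, for a suitable $B$, in each of the following cases.

- Any finite MDP, for every $\lambda$. Transitions may be arbitrarily rare or impossible.
- Any MDP whose log-density is uniformly Hölder in the current state, again for every $\lambda$.
- A finite-observation process with a hidden variable on an arbitrary space. Assume that the variable changes observation probabilities by at most a constant factor and that its own transition density lies in $[c,1/c]$. Filter forgetting gives $\lambda=1-c^2$ (Cappé et al. 2005, Chapter 4), however slowly the observed state moves.

### 1.3. Minimax Risk

We study

$$
\mathcal R_\lambda=\sup\ \inf_{\hat\rho}\ \sup_{\mathcal M_\lambda}\ \|\hat\rho-\rho\|^2,
$$

where the outer supremum is over the known spaces and policies. Constants, including those implicit in $\lesssim$, depend only on $(\lambda,\alpha,d,B,C)$. In particular they do not depend on $H$, $N$, $T$ or $\pi_e$. We take $n\ge3$ throughout.

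### 1.4. Summary of Literature on Non-Markov OPE

The closest work is Hu and Wager (2023). For partially observed MDPs (POMDPs) with mixing time $t_0$ and memoryless targets, they prove that the minimax MSE for the average reward is $n^{-2/(t_0\log C+2)}$. Our $\theta_1$ is their exponent with the mixing time replaced by the memory time $1/\log(1/\lambda)$. These times can be very different. With $C=2$, $\lambda=1/2$ and $t_0=100$, their exponent is about $0.03$ and ours is $2/3$. The models are not nested, since they assume neither filter forgetting nor state overlap. Our lower bound uses their idea of hiding an effect behind a run of target actions.

A second line of work imposes structure on a latent state. Uehara et al. (2023) assume that future-dependent value functions exist. Zhang and Jiang (2025) evaluate history-dependent targets given a realizable model class and revealing conditions. Zhu and Lu (2026) use coverings of the belief space and stability of the policy. Jajoo (2026) shows that coverage and revealing conditions can fail to prevent exponential complexity under history-dependent logging. For memoryless policies in low-rank models, Dann et al. (2021) extrapolate short-run rewards by autoregression. We use no latent model, rank condition or revealing condition.

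A third line treats a finite window as the state and bounds the resulting error by filter stability (Kara and Yüksel 2023). Yuan et al. (2021) interpolate between trajectory and stationary importance sampling in MDPs. Their estimators take a stationary density ratio as input.

Our construction draws on several older ideas. Condition (a) is a controlled form of the regularity condition for chains with complete connections (Doeblin and Fortet 1937). Splicing logged transitions appears in Fonteneau et al. (2013). Repeated removal of a projection underlies the Mori–Zwanzig memory expansion (Zwanzig 1961, Mori 1965) and the centered moments of Saulis and Statulevičius (1991). Our contribution is an off-policy estimator built on this operation, together with an analysis showing that it is minimax in both the sample size and the horizon.

## 2. Lower Bounds in Infinite Horizons

Consider binary actions and states, reward $r=a$, and $\pi_b(1\mid s)=1/C$. In the environment $g_{k,\Delta}$, the new state equals $1$ with probability $(1+\Delta)/2$ if the current action and the previous $k$ actions all equal $1$. Otherwise the new state is a fair coin flip.

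**Lemma 1 (Two-point bound).** Let $k\ge0$, $0<\Delta\le1/2$ and $nC^{-k}\Delta^2\le1/4$. Both $g_{k,0}$ and $g_{k,\Delta}$ satisfy (b) and (c). There is a target policy for which every estimator has MSE at least

$$
c\,\gamma^{2k}\min\{1,H\Delta^2\}
$$

in one of the two environments, where $c>0$ is absolute.

Define

$$
k_*=\left\lceil\frac{\log n}{\log(C/\lambda^2)}\right\rceil .
$$

This is the lag at which an effect of size $\lambda^k$ ceases to be detectable.

**Theorem 1 (Lower bound under fading memory).** If $n\ge H^{1/\theta_1}$, then $\mathcal R_\lambda\gtrsim Hn^{-\theta}$.

**Remark 1 (The phase transition).** We have $\theta=1$ exactly when $\gamma^2C\le1$. Beyond this near-on-policy regime, every $\lambda>0$ rules out a uniform root-$n$ rate. The next section shows that the loss is no larger than Theorem 1 indicates.

## 3. Optimal Estimator for Processes with Fading Memory

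### 3.1. Estimation Under Segment Sampling

This section does not use Definition 1. It needs only $\pi_b\ge1/C$ with $C\ge2$ and a summary of the history that is approximately Markov.

**Definition 2 (Approximately Markov summary).** A map $\sigma$ from histories to finitely many *cells* is $(\varepsilon,\lambda)$-Markov if $\sigma(h)=\sigma(h')$ implies

$$
g(o\mid hu,a)\le e^{\varepsilon\lambda^{j}}g(o\mid h'u,a)
$$

for all $a,o$ and all sequences $u$ of $j\ge0$ transitions.

We assume $\varepsilon\le(1-\lambda)/10$ and put

$$
\bar\lambda=\lambda+2\varepsilon,\qquad c_0=1,\qquad c_j=2\varepsilon\bar\lambda^{j-1}\quad(j\ge1).
$$

Then $\sum_{j\ge1}c_j\le1/4$.

The goal is to estimate $\mathrm ER$ for a known function $R=R(X_L)\in[0,1]$. We designate some cells of positive $p_b$-probability as *good* and call the others *bad*. We require $R=0$ on paths for which some $\sigma(X_i)$, $i<L$, is bad. This will let us discard poorly sampled cells.

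**Splicing.** Suppose that $z=\sigma(X_i)$ is good, and draw a donor history $h'\sim p_b(\cdot\mid\sigma=z)$. Continue the path with the policy seeing $X_iu$ and the environment seeing $h'u$, where $u$ is the continuation so far. Let $F_i\phi$ be the expectation of a path function $\phi$ under this continuation. It is a function of $X_i$. On bad cells set $F_i=\mathrm E_i$.

Let $Q_i=I-F_i$. If the summary were exactly Markov, $Q_i\phi$ would have mean zero. In general it has a bias of order $\varepsilon$. The key fact is that centering again at earlier times reduces this bias geometrically, although every centering uses the same imperfect summary.

**Lemma 2 (Repeated centering).** For $i\le t$ there is a function $\kappa_{it}$ of $X_t$ with $|\kappa_{it}|\le c_{t-i}$ such that, for every bounded $\phi(X_t)$,

$$
K_{it}\phi:=\mathrm E_i[Q_iQ_{i+1}\cdots Q_{t-1}\phi]=\mathrm E_i[\kappa_{it}\phi].
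$$

Moreover, $\|Q_i\cdots Q_{t-1}\phi\|\le3\|\phi\|$.

The lemma places no smoothness or memory condition on $\phi$. This is why the target policy can be arbitrary.

**Data.** Fix an order $1\le k\le L$. A *segment* is a history $h'$ followed by $k$ transitions. We have the following mutually independent segments.

- For each $i=0,\dots,L-1$, *batch $i$* holds $n_z$ segments for every good cell $z$ and every action $a$. They start from $p_b(\cdot\mid\sigma=z)$, take $a$ first, and then follow $\pi_b$.
- A *final batch* holds $n_0$ segments that start from $p_b$ and follow $\pi_b$.

For a function $\phi$ of $X_{i+\ell}$, $1\le\ell\le k$, define

$$
\hat F_i\phi(X_i)=\sum_a\frac{\pi_e(a\mid X_i)}{n_z}\sum_{\text{segments}}\ \prod_{j=2}^{\ell}\frac{\pi_e(a_j\mid X_iy_1\cdots y_{j-1})}{\pi_b(a_j\mid s_{j-1})}\ \phi(X_iy_1\cdots y_\ell).
$$

The inner sum is over the segments of batch $i$ with cell $z=\sigma(X_i)$ and first action $a$, and $y_1,y_2,\dots$ are their transitions. On bad cells set $\hat F_i=0$.

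**The estimator.** Start from $V_L=R$ and write $W_{t,t}=V_t$. For $i=L-1,\dots,0$, let $t$ range over $i<t\le\min(i+k,L)$ and compute, with $\ell=t-i$,

$$
W_{i,t}=W_{i+1,t}-\hat F_iW_{i+1,t},\qquad V_i=\sum_t\hat F_iW_{i+1,t}. \tag{2}
$$

Whatever is subtracted from the $W$'s is added to $V_i$. Backward induction therefore gives, on every path and for every $i$,

$$
R=V_i+\sum_{t=i+1}^{L}W_{\max(i,\,t-k),\,t}. \tag{3}
$$

At $i=0$, the terms with $t\ge k$ have been centered $k$ times, and we drop them. The others involve fewer than $k$ actions, and we estimate them by importance sampling:

$$
\hat R=\mathbb P_{n_0}\Big[V_0+\sum_{t=1}^{k-1}\nu_tW_{0,t}\Big].
$$

Here $\mathbb P_{n_0}$ is the average over the final batch, and $\nu_t$ is the product of the first $t$ ratios $\pi_e/\pi_b$.

For $k=1$ this is the direct method in the MDP on cells. For large $k$ it resembles the sequential doubly robust estimator of Jiang and Li (2016).

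**Theorem 2 (Error under segment sampling).** Suppose that

$$
16L\varepsilon\bar\lambda^{k-1}\le1\qquad\text{and}\qquad n_z\ge n_{\min}:=2^{15}LC^{k-1}\ \text{ for every good }z.
$$

Let $1/n_{\rm eff}=\max_{i<L,\ z\text{ good}}\mathrm P(\sigma(X_i)=z)/n_z$. Then

$$
\|\hat R-\mathrm ER\|\le2\varepsilon\bar\lambda^{k-1}\sqrt L+23\sqrt{\frac{C^{k-1}}{n_{\rm eff}}}+8\sqrt{\frac{C^{k-1}}{n_0}} .
$$

The bias tends to zero with $k$ while the summary stays fixed. A violation of the Markov property of constant size can therefore be corrected without refining the state.

**Remark 2 (Computation).** Suppose the target is Markov, and $\sigma$ and $R$ are as in Section 3.2. Until a bad cell is visited, each $\hat F_iW_{i+1,t}$ is affine in the accumulated reward. Its coefficients are $\pi_e$-averages of tables indexed by cell and action. The recursion then takes polynomial time. For arbitrary history-dependent targets our guarantee is only statistical.

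### 3.2. Estimation Under Trajectory Sampling

We return to $\mathcal M_\lambda$ and assume $T\ge(\log n)^2$. Let $\sigma$ record the last $m$ actions and the last $m$ observations on a grid of mesh $\tau\le1/B$. By (a), this summary is $(\varepsilon,\lambda)$-Markov with at most $D$ cells, where

$$
\varepsilon=\frac{B(\tau^\alpha+\lambda^m)}{1-\lambda},\qquad D=\big(|\mathcal A|\lceil1/\tau\rceil^d\big)^m .
$$

Given $k$, put $L=k+\lceil H\log n\rceil$ and define $\hat\rho_k$ as follows.

1. Cut the trajectories into stretches of $\lfloor(\log n)^2\rfloor$ transitions. From each, keep the first $m+k$ as a *block*. The first $m$ of these give its cell, and the other $k$ give its segment.
2. Split the blocks into $L+1$ groups of equal size $n_0$. One group is the final batch.
3. In the other groups, retain each block with probability $1/(C\pi_b(a_1\mid s_0))$, where $a_1$ is the segment's first action. Let $n_z$ be the smallest retained count of cell $z$ over all groups and first actions. Call $z$ good if $n_z\ge n_{\min}$, and use the first $n_z$ blocks of each kind.
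4. Compute $\hat R$ for
$$
R=1[\sigma(X_0),\dots,\sigma(X_{L-1})\text{ are good}]\ (1-\gamma)\sum_{t=k+1}^{L}\gamma^{t-k-1}r_t .
$$
5. Return the following quantity, clipped to $[0,1]$:
$$
(1-\gamma)\,\mathbb P_{n_0}\sum_{t=1}^k\gamma^{t-1}\nu_tr_t+\gamma^k\hat R .
$$

Only the last $m$ transitions of a donor history enter these computations.

**Theorem 3 (Minimax rate under trajectory sampling).** Let $n\ge H^{6/\theta_1}$ and $T\ge(\log n)^2$. There is a constant $c'$ such that

$$
Hn^{-\theta}\ \lesssim\ \mathcal R_\lambda\ \lesssim\ Hn^{-\theta}(\log n)^{c'} .
$$

The upper bound is attained, for every target policy, by $\hat\rho_{k_*}$ with $m=O(\log\log n)$ and $1/\tau$ polylogarithmic in $n$.

The theorem allows $N=1$. Neither the rate exponent nor the burn-in exponent depends on $d$, $\alpha$ or $B$. The estimator matches histories on only $O(\log\log n)$ transitions, yet it removes the bias from memory out to a lag of order $\log n$.

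The next result shows that exponential fading is the exact boundary of the curse. On finite spaces, say that an environment has *memory bound* $(\omega_j)_{j\ge0}$ if $g(o\mid h,a)\le e^{\omega_j}g(o\mid h',a)$ whenever $h,h'$ share their current state and their last $j$ transitions.

**Corollary 1 (When the curse can be broken).** Let $(\omega_j)$ be a nonincreasing sequence of nonnegative numbers. Consider one trajectory from a process on fixed finite spaces that satisfies (b), (c) and this memory bound.

1. If $\limsup_j\omega_j^{1/j}<1$, then MSE $\eta$ is attainable with $n$ polynomial in $H$ and $1/\eta$.
2. Otherwise, already for binary spaces, the sample size needed for a sufficiently small constant MSE is not bounded by any polynomial in $H$.

## 4. Adapting to Unknown Memory

The order $k$ can be selected by the method of Lepski (1990). Take $m=\lceil(\log\log n)^2\rceil$ and $\tau=2^{-m}$. Split the blocks into $\lceil10\log n\rceil$ equal parts. For $1\le k\le\log_Cn$, let $\tilde\rho_k$ be the median of the estimates $\hat\rho_k$ computed on these parts. Put

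$$
u_k=e^{\sqrt{\log n}}\left\{\gamma^k\sqrt{\frac{HC^k}{n}}+\gamma^k\frac{H^3C^k}{n}+\sqrt{\frac Hn}\right\}.
$$

Find the smallest $k$ for which the intervals $[\tilde\rho_j-u_j,\ \tilde\rho_j+u_j]$, $k\le j\le\log_Cn$, have a common point. Let $\tilde\rho$ be the midpoint of their intersection, clipped to $[0,1]$.

**Theorem 4 (Adaptation).** The estimator $\tilde\rho$ does not use $\lambda$, $\alpha$ or $B$. For each choice of these constants, under the conditions of Theorem 3,

$$
\sup_{\mathcal M_\lambda}\|\tilde\rho-\rho\|^2\lesssim Hn^{-\theta}e^{2\sqrt{\log n}} .
$$

**Remark 3 (The cost of not assuming the Markov property).** Under (b) and (c), the MDPs of Example 1 belong to $\mathcal M_\lambda$ for every $\lambda$. At a fixed horizon, $\tilde\rho$ therefore has MSE at most $n^{-1+o(1)}$ on them. It gives up only a subpolynomial factor relative to DRL, and it retains the optimal exponent when the Markov property fails.

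## 5. Conclusions

In a time-invariant process, exponentially fading memory can replace the Markov property in breaking the curse of horizon. The minimax MSE is linear in the horizon, and the cost of memory is the exponent in (1).

Some questions remain. Our bounds match only up to logarithms and after a polynomial burn-in. The behavior policy must be known. Condition (a) bounds likelihood ratios uniformly, which excludes, for example, Gaussian noise with a history-dependent mean.

## Appendix. Proofs

### Proof of Lemma 1

The actions are independent and identically distributed, and the states are independent given the actions. Both processes are therefore stationary. Each state has probability at least $1/4$, which gives (b).

If one of $a_1,\dots,a_{j-1}$ equals zero, the transitions from time $j$ onward do not depend on those up to time zero. Hence $\beta(j)\le C^{-(j-1)}$, which gives (c).

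Enlarge the data by the $k$ actions preceding each trajectory. The Kullback–Leibler divergence of $\mathrm{Ber}((1+\Delta)/2)$ from $\mathrm{Ber}(1/2)$ is at most $\Delta^2$. The divergence between the two data laws is thus at most $nC^{-k}\Delta^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Let $J=\lceil H\rceil$. The target plays action $1$ for $k+J$ steps. If more than half of $s_{k+1},\dots,s_{k+J}$ equal $1$, it then plays $1$ forever. Otherwise it plays $0$ forever. With $q(p)=\Pr(\mathrm{Bin}(J,p)>J/2)$, its two values differ by

$$
\gamma^{k+J}\{q((1+\Delta)/2)-q(1/2)\}.
$$

The function $q$ is increasing. For $0\le x\le\min(1/2,J^{-1/2})$, the usual bound on central binomial coefficients gives

$$
q'\big(\tfrac{1+x}2\big)=J\Pr\big(\mathrm{Bin}(J-1,\tfrac{1+x}2)=\lfloor J/2\rfloor\big)\gtrsim\sqrt J\,(1-x^2)^{J/2}\gtrsim\sqrt J,
$$

with absolute constants. Also $\gamma^J\ge1/8$. The values therefore differ by at least an absolute constant times $\gamma^k\min(1,\Delta\sqrt H)$. Le Cam's two-point inequality finishes the proof. ∎

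### Proof of Theorem 1

Take $k=k_*$ and $\Delta=\lambda^k/2$. Since $(C/\lambda^2)^k\ge n$, Lemma 1 applies.

If $g_{k,\Delta}$ differs at two histories, they differ in one of their last $k$ actions. The exponent in (a) is then at least $B\lambda^{k-1}$, while the log-ratio is at most $2\Delta$. So both environments lie in $\mathcal M_\lambda$.

Since $H\lambda^{2k}\le Hn^{-\theta_1}\le1$, we obtain

$$
\mathcal R_\lambda\gtrsim H(\gamma\lambda)^{2k}\gtrsim Hn^{-\log(1/(\gamma\lambda)^2)/\log(C/\lambda^2)} .
$$

The choice $k=0$, $\Delta=1/(2\sqrt n)$ has no memory and gives $\mathcal R_\lambda\gtrsim H/n$. The larger of the two bounds is $Hn^{-\theta}$. ∎

### Proof of Lemma 2

Given $X_i$, let $G_{it}$ be the density of the spliced continuation up to time $t$ with respect to the true one. Then $F_i\phi=\mathrm E_i[G_{it}\phi]$ for functions $\phi(X_t)$. On bad cells $G_{it}=1$. On good cells it is the average, over donors $h'$, of

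$$
\prod_{j=i+1}^{t}\frac{g(o_j\mid h'y_{i+1}\cdots y_{j-1},a_j)}{g(o_j\mid X_{j-1},a_j)} .
$$

The logarithm of the factor with index $j$ has absolute value at most $\varepsilon\lambda^{j-i-1}$. Using $e^x-1\le xe^x$ and $e^{\varepsilon/(1-\lambda)}\le2$, we get

$$
G_{ii}=1,\qquad G_{it}\le2,\qquad|G_{it}-G_{i,t-1}|\le2\varepsilon\lambda^{t-i-1}. \tag{4}
$$

Telescoping gives

$$
Q_i\cdots Q_{t-1}=I-\sum_{j=i}^{t-1}Q_i\cdots Q_{j-1}F_j .
$$

By induction on $t$, the claimed representation holds with $\kappa_{ii}=1$ and $\kappa_{it}=1-\sum_{j=i}^{t-1}\kappa_{ij}G_{jt}$. Equivalently, $\sum_{j=i}^t\kappa_{ij}G_{jt}=1$ for every $t\ge i$. Subtracting this identity at $t-1$ from the one at $t$ yields

$$
\kappa_{it}=-\sum_{j=i}^{t-1}\kappa_{ij}(G_{jt}-G_{j,t-1}),\qquad t>i .
$$

Put $S_t=\sum_{j=i}^t|\kappa_{ij}|\lambda^{t-j}$. By (4), $|\kappa_{it}|\le2\varepsilon S_{t-1}$. Hence

$$
S_t=\lambda S_{t-1}+|\kappa_{it}|\le\bar\lambda S_{t-1}.
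$$

Since $S_i=1$, it follows that $|\kappa_{it}|\le c_{t-i}$.

For the norm bound, let $\psi_j=Q_j\cdots Q_{t-1}\phi$, so that $\psi_t=\phi$. The difference $\psi_{j+1}-\psi_j=F_j\psi_{j+1}$ is a function of $X_j$. It therefore equals its own conditional expectation, which is $\mathrm E_jK_{j+1,t}\phi-K_{jt}\phi$. Its norm is at most $(c_{t-j-1}+c_{t-j})\|\phi\|$. Summing over $j$ gives

$$
\|\psi_i\|\le(1+\tfrac54+\tfrac14)\|\phi\|\le3\|\phi\| .\qquad∎
$$

### Proof of Theorem 2

All functions in (2) are bounded. The functions $V_i$ and $W_{i,t}$ depend only on batches $i,\dots,L-1$. Define

$$
\xi_{i,t}=(\hat F_i-F_i)W_{i+1,t},\qquad x_t=\|V_t-\mathrm E_{t-1}V_t\|,\qquad|x|^2=\sum_{t=1}^Lx_t^2,
$$

with $x_t=0$ for $t>L$. Put

$$
\delta^2=\frac{2C^{k-1}}{n_{\min}},\qquad\delta_*^2=\frac{2C^{k-1}}{n_{\rm eff}} .
$$

The hypotheses say that $Lc_k\le1/8$ and $\delta\sqrt L=1/128$.

**Step 1: The noise in one splice.** Fix a function $\phi$ of $X_{i+\ell}$ and a history $X_i$ in a good cell $z$. The weight in $\hat F_i$ converts the later behavior actions to target actions, so $\hat F_i\phi(X_i)$ is unbiased for $F_i\phi(X_i)$. The weight is at most $C^{\ell-1}$. By (4), the variance is at most

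$$
\frac{C^{\ell-1}F_i(\phi^2)}{n_z}\le\frac{2C^{\ell-1}\mathrm E_i\phi^2}{n_z}.
$$

Let $\xi$ equal $(\hat F_i-F_i)\phi$ on good cells and zero elsewhere. Let $\zeta$ be a function of $X_i$ that does not depend on the data, with $|\zeta|\le1$. Since $C\ge2$,

$$
\|\xi\|\le\delta\,2^{-(k-\ell)/2}\|\phi\|,\qquad\|\mathrm E[\zeta\xi]\|\le\delta_*2^{-(k-\ell)/2}\|\phi\|. \tag{5}
$$

The first bound follows by integration. For the second, different cells use independent segments, so their variances add. By the Cauchy–Schwarz inequality, cell $z$ contributes at most

$$
\mathrm P(\sigma(X_i)=z)\,\frac{2C^{\ell-1}}{n_z}\,\mathrm E\big[\phi^2\,1[\sigma(X_i)=z]\big].
$$

By conditioning, (5) also holds when $\phi$ depends on batches $i+1,\dots,L-1$.

If $\sigma(X_i)$ is bad, backward induction in (2) shows that $W_{i+1,t}$ vanishes on every continuation of $X_i$. Hence $\xi_{i,t}=0$ there, and (5) applies to $\xi_{i,t}$ with $\phi=W_{i+1,t}$.

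When $\ell=1$, both $\hat F_i$ and $F_i$ leave functions of $X_i$ unchanged on good cells. For $\xi_{t-1,t}$ we may therefore use $\phi=V_t-\mathrm E_{t-1}V_t$ instead.

**Step 2: The centered terms stay small.** Iterating $W_{i,t}=Q_iW_{i+1,t}-\xi_{i,t}$ gives, for $\max(0,t-k)\le i<t$,

$$
W_{i,t}=Q_i\cdots Q_{t-1}(V_t-\mathrm E_{t-1}V_t)-\sum_{j=i}^{t-1}Q_i\cdots Q_{j-1}\xi_{j,t}. \tag{6}
$$

We used the fact that $Q_{t-1}$ annihilates functions of $X_{t-1}$.

Let $w_t$ be the maximum of $x_t$ and the norms $\|W_{i,t}\|$ over this range of $i$. Since $\sum_{l\ge0}2^{-l/2}<4$, Lemma 2 and (5) give $w_t\le3x_t+12\delta w_t$. Thus $w_t\le4x_t$, and

$$
\|\xi_{j,t}\|\le4\delta\,2^{-(k-t+j)/2}x_t,\qquad\|\mathrm E[\zeta\xi_{j,t}]\|\le4\delta_*2^{-(k-t+j)/2}x_t. \tag{7}
$$

**Step 3: Errors do not compound over the horizon.** Fix $i$, and write $e_i=V_i-\mathrm E_iR$ and $i_t=\max(i,t-k)$. Apply $\mathrm E_i$ to (3) and substitute (6):

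$$
e_i=-\sum_{t>i}\mathrm E_iK_{i_t,t}(V_t-\mathrm E_{t-1}V_t)+\sum_{j=i}^{L-1}\Xi_j,\qquad\Xi_j=\sum_{t=j+1}^{\min(j+k,L)}\mathrm E_iK_{i_t,j}\,\xi_{j,t}.
$$

By Lemma 2, the first sum has norm at most $\sum_{l\ge1}c_lx_{i+l}+c_k\sqrt L\,|x|$.

The operators $\mathrm E_iK_{i_t,j}$ do not depend on the data. So $\Xi_j$ depends only on batches $j,\dots,L-1$, and it has mean zero given $X_i$ and batches $j+1,\dots,L-1$. The terms $\Xi_j$ are therefore orthogonal. By (7),

$$
\|\Xi_j\|\le4\delta\sum_{t=j+1}^{j+k}2^{-(k-t+j)/2}x_t .
$$

Young's convolution inequality gives $\|\sum_j\Xi_j\|\le16\delta|x|$. Consequently,

$$
\|e_i\|\le\sum_{l\ge1}c_lx_{i+l}+(c_k\sqrt L+16\delta)\,|x|. \tag{8}
$$

Now $x_t\le\|\mathrm E_tR-\mathrm E_{t-1}R\|+\|e_t\|$. The squares of the first terms sum to at most $\operatorname{var}(R)\le1/4$. Taking $\ell^2$ norms over $t$ and using Young's inequality again,

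$$
|x|\le\tfrac12+\big(\tfrac14+Lc_k+16\delta\sqrt L\big)|x|\le\tfrac12+\tfrac12|x| .
$$

Hence $|x|\le1$. By (8), we also have $\|V_0\|\le1+\|e_0\|\le2$.

**Step 4: The final error.** By (3), the mean of $\hat R$ given batches $0,\dots,L-1$ is $\mathrm ER-\sum_{t=k}^L\mathrm EW_{t-k,t}$. By (6) and Lemma 2,

$$
\sum_{t=k}^L\mathrm EW_{t-k,t}=\sum_{t=k}^L\mathrm E[\kappa_{t-k,t}(V_t-\mathrm E_{t-1}V_t)]-\sum_{t=k}^L\sum_{j=t-k}^{t-1}\mathrm E[\kappa_{t-k,j}\,\xi_{j,t}].
$$

The first sum has norm at most $c_k\sqrt L$. Group the second by $j$. The groups are orthogonal as in Step 3. The second bound in (7) and Young's inequality show that their sum has norm at most $16\delta_*$.

Finally, $\nu_t\le C^t$. The sampling error of the final batch therefore has norm at most

$$
n_0^{-1/2}\Big(2+\sum_{t=1}^{k-1}4C^{t/2}x_t\Big)\le(2+4\sqrt2)\sqrt{C^{k-1}/n_0},
$$

by the Cauchy–Schwarz inequality and $|x|\le1$. Adding the three bounds proves the theorem. ∎

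### Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound we may assume that $n$ exceeds a constant, since errors are at most one.

We first prove a bound that also serves Theorem 4. Suppose that $\varepsilon\le1/\log n$, $m\le\log n$, $D\le n$ and $k_*\le k\le\log_Cn$. Suppose also that the estimator uses $n'\ge n/(\log n)^4$ blocks.

**Step 1: Independent blocks.** The joint law of $M$ blocks of a stationary sequence, separated by gaps of at least $j$, is within $(M-1)\beta(j)$ in total variation of the product of their laws (Yu 1994). Our gaps have length $(\log n)^2-O(\log n)$. By (c), treating the blocks as independent changes the MSE by at most $1/n$.

**Step 2: Overlap of cells.** We claim that, for all $i$ and $z$,

$$
\mathrm P(\sigma(X_i)=z)\le\Gamma\,p_b(z),\qquad\Gamma=Be^{B/(1-\lambda)^2}C^m, \tag{9}
$$

where $p_b(z)=p_b(\sigma=z)$.

For $i<m$, the target path has density at most $C^i$ with respect to the stationary behavior path, which gives the claim.

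For $i\ge m$, compare the $m$ target transitions following $X_{i-m}$ with $m$ behavior transitions following any $h'$ with the same current state. By (a), their density ratio is at most $e^{B/(1-\lambda)^2}C^m$. Average $h'$ over $p_b$ given that state. Then integrate over $s_{i-m}$, using (b) and stationarity. This proves (9).

**Step 3: Cell counts.** A block is retained with cell $z$ and first action $a$ with probability $p_b(z)/C$. Conditionally on this event, its donor history has law $p_b(\cdot\mid\sigma=z)$. Condition on the cells, first actions and retention indicators in batches $0,\dots,L-1$. The data then have exactly the form required by Theorem 2.

We have $n_{\min}\ge C^{k_*-1}\ge n^{1-\theta_1}/C$. By Chernoff's bound, outside an event of probability at most $LD|\mathcal A|e^{-n_{\min}/4}\le1/n$, every cell with $n_0p_b(z)/C\ge2n_{\min}$ has $n_z\ge n_0p_b(z)/(2C)$.

The same inequality holds for all other good cells, because they have $n_z\ge n_{\min}$. Every bad cell has $p_b(z)<2Cn_{\min}/n_0$. Since $n_0\asymp n'/L$, (9) gives

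$$
\frac1{n_{\rm eff}}\lesssim\frac{L\Gamma}{n'},\qquad\mathrm P(\text{some }\sigma(X_i),\ i<L,\text{ is bad})\lesssim\frac{L^3\Gamma DC^k}{n'} .
$$

**Step 4: Combining the errors.** Since $\varepsilon k\lesssim1$, we have $\bar\lambda^k\lesssim\lambda^k$. Since $k\ge k_*$, we have

$$
\lambda^{2k}\le\min(n^{-\theta_1},\,C^k/n).
$$

Also $L\lesssim H\log n\le n^{\theta_1/6}\log n$. The conditions $\varepsilon\le(1-\lambda)/10$ and $16L\varepsilon\bar\lambda^{k-1}\le1$ therefore hold for large $n$.

The estimate of the first $k$ rewards is unbiased. Its standard deviation is at most

$$
n_0^{-1/2}\sum_{t=1}^k\gamma^{t-1}C^{t/2}\lesssim k\,(1+\gamma^kC^{k/2})\sqrt{L/n'} .
$$

Truncation at $L$ costs at most $\gamma^L\le1/n$. Combining these facts with Theorem 2 and Step 3,

$$
\|\hat\rho_k-\rho\|\lesssim\gamma^kk\sqrt{\frac{L\Gamma C^k}{n'}}+\gamma^k\frac{L^3\Gamma DC^k}{n'}+k\sqrt{\frac L{n'}} . \tag{10}
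$$

Now choose $m=O(\log\log n)$ and polylogarithmic $1/\tau$ so that $\varepsilon\le1/\log n$. Then $\Gamma$ is polylogarithmic and $D=\exp(O((\log\log n)^2))=n^{o(1)}$.

At $k=k_*$ we have $C^k/n\le Cn^{-\theta_1}$. The burn-in condition gives

$$
\frac{H^3C^k}{n}\lesssim n^{-\theta_1/12}\sqrt{\frac{HC^k}{n}} . \tag{11}
$$

So the middle term of (10) is dominated by the first. By (1), $\gamma^{2k_*}C^{k_*}/n+1/n\lesssim n^{-\theta}$. Squaring (10) completes the proof. ∎

### Proof of Corollary 1

In the first case, $\omega_j\le B_0\lambda^j$ for some $B_0$ and some $\lambda<1$. Distinct elements of a finite space are separated by a positive distance. Considering the most recent lag at which two histories differ shows that (a) holds with $\alpha=1$ and a sufficiently large $B$. Apply Theorem 3, using $\theta\ge\theta_1$.

In the second case, there is a sequence $k\to\infty$ along which $\omega_k\ge e^{-o(k)}$. Take

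$$
H=\max(k,\,4,\,4\omega_k^{-2})=e^{o(k)},\qquad\Delta=H^{-1/2}.
$$

The log-ratios of $g_{k,\Delta}$ are at most $2\Delta\le\omega_k$, and they vanish for histories sharing their last $k$ transitions. So this environment obeys the memory bound. Since $\gamma^{2k}\ge1/16$, Lemma 1 bounds the MSE below by an absolute constant for all $n\le C^k$. Finally, $C^k$ exceeds every fixed power of $H$ along the sequence. ∎

### Proof of Theorem 4

We may again take $n$ large. Pass to independent blocks of length $m+\lfloor\log_Cn\rfloor$ as in the proof of Theorem 3.

The stated choices give $\varepsilon\le1/\log n$ and $\Gamma D=\exp(O((\log\log n)^4))$. Each part contains at least $n/(\log n)^4$ blocks. By (10), every copy of $\hat\rho_k$ with $k_*\le k\le\log_Cn$ has root MSE at most $u_k/4$. It is therefore within $u_k$ of $\rho$ with probability at least $15/16$.

By Hoeffding's inequality, $|\tilde\rho_k-\rho|>u_k$ has probability at most $n^{-3}$. With probability at least $1-1/n$, all intervals with index at least $k_*$ thus contain $\rho$.

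On this event the selected index is at most $k_*$. The selected point lies in the interval with index $k_*$, so $|\tilde\rho-\rho|\le2u_{k_*}$. By (11) and (1),

$$
u_{k_*}^2\lesssim Hn^{-\theta}e^{2\sqrt{\log n}} .
$$

The exceptional events contribute $O(1/n)$ to the MSE. ∎
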